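# How Much Does the Equivalent Sample Size Depend on the Comparator?

Claude

*Autonomous unpublished manuscript*

## Re-identification Bounds for Categorical Covariates

**Abstract.** The equivalent sample size of a large language model is the number of observations a chosen comparator needs in order to predict as well. We ask whether one comparator can stand in for all algorithms that do not read the names of covariate values, whatever else they know. We fix the number of categorical covariates, a finite set of predictions and a bounded loss, and leave the data distribution unrestricted. Consider an observer who sees $N$ pseudonymized observations and $O(N/\log^2N)$ disclosed names. If this observer can only rarely place a new individual in a prespecified group of probability at most $1/r$, then for large $N$ a comparator that knows only the covariate distribution comes within any fixed margin of all such algorithms using $(N+r)N^\delta$ observations, for any fixed $\delta>0$. Without that knowledge, $(N+R)\,\mathrm{polylog}\,N$ observations suffice, where $R$ bounds the observer's Bayes factor with high probability. Conversely, whenever either kind of re-identification succeeds with constant probability, every comparator needs order $r$ or $R$ observations on some nearby problem with one additional outcome.

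## 1 Introduction

Gao, Han and Liang (2026) measure the pretrained knowledge of a large language model (LLM) by its *equivalent sample size* (ESS), the amount of data a comparator algorithm needs to be as accurate. They stress that this number is relative to the comparator. A large ESS may mean that the LLM knows a great deal, or only that the comparator learns slowly.

Minimizing over all comparators does not help, because the LLM is one of them. There is, however, a natural dividing line. The LLM knows what "Tennessee" and "engineer" mean, while a conventional algorithm works just as well after these words are replaced by arbitrary codes. We call an algorithm of the second kind *label-blind*, and define the *absolute ESS* as the smallest ESS over all label-blind algorithms.

Can a single comparator come close to this minimum? The obstacle is that a label-blind algorithm may still carry knowledge. It can store a table of outcomes, infer from the sample which code stands for which name, and then consult the table. This paper shows that such *re-identification* is the only way to gain a fixed improvement in accuracy, or equivalently a polynomial saving in data, that one fixed comparator cannot make up.

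Section 2 sets up the problem. There are $d$ categorical covariates, finitely many possible predictions and a bounded loss. The covariates may have infinitely many levels and any dependence. We define two measures of what a pseudonymized sample, with a few names disclosed, reveals about a new individual. The first is the probability $\gamma_N(r)$ of placing the individual in the correct group of probability at most $1/r$. The second is the Bayes factor $\rho_N$ in favor of the individual's true covariates.

Section 3 describes two comparators, and Section 4 gives three results, each valid for every data distribution.

1. If $\gamma_N(r)$ is small and $N$ is large, a comparator that knows only the covariate distribution comes within a small margin of every label-blind algorithm trained on $N$ observations. It uses $(N+r)N^\delta$ observations.
2. If $\rho_N\le R$ with high probability, a comparator that knows nothing about the distribution does the same with $(N+R)\,\mathrm{polylog}\,N$ observations.
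3. If either kind of re-identification succeeds with constant probability, every comparator needs order $r$, respectively $R$, observations on some nearby problem with one additional outcome.

Section 5 applies these results. In matched data with few observations per level and limited dependence, the choice of comparator costs at most polylogarithmic factors, up to a vanishing margin in error. In the worst case it costs the difference between $N$ and $N^d$. Our results concern sample size only, and the comparators are not computationally efficient.

### 1.1 Related Literature

**Equivalent Sample Sizes.** Erev et al. (2007) express the value of a theory in observations, and Gao, Han and Liang (2026) do so for an LLM. Both fix the comparator. Glasserman and Lin (2023) mask names to limit what an LLM can recall, and Ludwig, Mullainathan and Rambachan (2025) study training leakage. An LLM that is shown only pseudonymized data is label-blind, so our bounds also limit the knowledge that survives masking.

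**Competing with Invariant Rules.** The best permutation-invariant rule is the benchmark of compound decision theory (Robbins, 1951; Hannan and Robbins, 1955; Han and Niles-Weed, 2024) and of instance-optimal distribution estimation (Orlitsky and Suresh, 2015; Valiant and Valiant, 2016). These results permute one index set and need no extra data. Wu, Weinstein and Blei (2025) develop empirical Bayes methods for arrays and other symmetries. Chatterjee (2015), Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017) give rates for structured matrices and graphons. We know of no published bound against all label-blind algorithms for several covariates with an unrestricted joint distribution.

**Techniques.** Re-identification from a few seed names is studied by Narayanan and Shmatikov (2009). That revealing a few variables decorrelates the rest is the pinning principle of Montanari (2008) and Raghavendra and Tan (2012). We need it for arbitrarily dependent tuples, and obtain it with a second-moment calculation like that of Mossel et al. (2022). We also use the exponential-race coupling of Li and El Gamal (2018), the link between small-set expansion and eigenvalue counts due to Arora, Barak and Steurer (2015), and random coding (Shannon, 1957).

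## 2 Framework

Section 2.1 describes the prediction problem, Section 2.2 defines the absolute ESS, and Section 2.3 defines re-identification.

### 2.1 Setup

An observation is a pair $(X,Y)\sim P$. The covariate vector $X\in\mathbb N^d$ has distribution $P_X$ and marginals $p_1,\dots,p_d$. A *level* is a covariate together with one of its values. The outcome $Y$ lies in a countable set and may collect several survey answers. Predictions lie in a set $\mathcal A$ of size $q$, and the loss $\ell(\hat y,y)$ lies in $[0,1]$.

**Example 1.** $X_1$ is a respondent, $X_2$ is a question, and $Y$ is the answer.

**Example 2.** $X$ lists state, occupation, industry and religion, and $Y$ records homeownership.

Rules and algorithms may be randomized. The error of a rule $f$ is $e(f)=E\,\ell(f(X),Y)$. We write $e^a_N$ for the expected error of algorithm $a$ trained on $N$ i.i.d. observations. The ESS relative to $a$ is $N_a^*=\min\{N:e_N^a\le e_{\rm LLM}\}$.

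### 2.2 The Absolute ESS

Given a sample $D$ of size $N$, let $\pi_j$ number the values of covariate $j$ as $1,2,\dots$ in order of first appearance, and send unseen values to $0$. We call these numbers *pseudonyms* and write $\pi(x)=(\pi_j(x_j))_{j\le d}$. Let $\bar D$ be the sample with each $X_i$ replaced by $\pi(X_i)$.

**Definition 2.1.** An algorithm is *label-blind* if the law of its prediction at $x$ depends on $(D,x)$ only through $(\bar D,\pi(x))$. The *blind frontier* and the *absolute ESS* are
$$e_N^\circ=\min_{a\text{ label-blind}}e_N^a,\qquad N^\circ=\min\{N:e_N^\circ\le e_{\rm LLM}\}.$$

Any method becomes label-blind when it is run on pseudonyms, including the lasso, random forests and pretrained models. The frontier is attained by the Bayes rule $h(\bar D,\pi(x))$, which depends on $P$. It is nonincreasing in $N$, since an observation can be ignored. Thus the monotonicity that Gao, Han and Liang assume of their comparator holds automatically here.

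### 2.3 Re-identification

Throughout, $N\ge3$ and $L=\log N$. Declare the value $u$ of covariate $j$ a *seed* with probability $\min\{1,Np_j(u)/L^2\}$, independently across levels and of the data. The set $\Sigma$ of seeds has expected size at most $dN/L^2$. For a new individual $X$, an observer who knows $P$ sees
$$V=(Z,\pi(X)),\qquad\text{where } Z=(\bar D,\Sigma,\pi|_\Sigma).$$
Seeds matter because a sample may determine names only up to a symmetry of $P$. Lemma 4.1 shows that they are worth only $o(N)$ observations.

**Definition 2.2.** The *placement probability* at resolution $r\ge1$ is
$$\gamma_N(r)=\sup\Pr\big(X\in A_{\hat c(V)}\big),$$
where the supremum is over families of disjoint sets $A_1,A_2,\dots$ with $P_X(A_i)\le1/r$, and over decoders $\hat c$. The *Bayes factor* is the random variable
$$\rho_N=\frac{\Pr(X=x\mid V)}{P_X(x)}\bigg|_{x=X}.$$

For every $R$ we have $\gamma_N(r)\le\Pr(\rho_N>R)+R/r$. So successful placement requires a large Bayes factor.

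## 3 Universal Comparators: Procedure

Both comparators select from a countable family of rules, equipped with a prefix-free code with lengths $|f|$. Given $m$ observations independent of the family, *penalized selection* minimizes empirical error plus $\sqrt{|f|/m}$, breaking ties by code order. The selected rule satisfies the standard bound
$$E\,e(\hat f)\le\inf_f\Big\{e(f)+\sqrt{|f|/m}\Big\}+2/\sqrt m.\tag{3.1}$$
Indeed, by the inequalities of Hoeffding and Kraft, the probability that some rule's error exceeds its penalized empirical error by $t$ is at most $e^{-2mt^2}$.

### 3.1 Unknown Covariate Distribution

A *recoding rule* consists of an ordered list of substitutions and a finite table. A substitution $(i,B,s)$ names an observation $i$, a nonempty set $B$ of covariates and an integer vector $s$ indexed by $B$. To predict at $x$, scan the list. If $x_B=X_{i,B}$ and no covariate in $B$ has been recoded yet, recode those covariates as $s$. Covariates never recoded receive $0$. Look up the resulting vector in the table, and return a fixed default if it is absent.

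We encode such a rule using $O(\log(2+k))$ bits for each integer $k$ in it.

**Algorithm 3.1 (The Comparator $U$).**

**Step 1.** Form all recoding rules whose substitutions refer to the first $\lfloor n/2\rfloor$ observations.

**Step 2.** Apply penalized selection on the remaining observations.

The comparator $U$ is label-blind and has no tuning parameters.

### 3.2 Known Covariate Distribution

Often $P_X$ is known from a sampling frame or an experimental design. Appendix C constructs from $P_X$ alone a finite class of rules for each choice of four integer parameters. The comparator $U_X$ applies penalized selection to the union of these classes. A rule is encoded by the four parameters and its index within the class.

## 4 Universal Comparators: Theory

Section 4.1 states the guarantees, Section 4.2 proves their converse, and Section 4.3 draws the consequences for the ESS.

### 4.1 Guarantees

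**Theorem 4.1 (Known Covariate Distribution).** For all $\varepsilon,\delta\in(0,1)$ there are $\gamma>0$ and $N_0$, depending only on $(d,q,\varepsilon,\delta)$, with the following property. For every $P$, $N\ge N_0$ and $r\ge1$ such that $\gamma_N(r)\le\gamma$,
$$e_n^{U_X}\le e_N^\circ+\varepsilon\qquad\text{for all }n\ge(N+r)N^\delta.$$

**Theorem 4.2 (Unknown Covariate Distribution).** There is $C=C(d,q)$ such that for every $P$, $N\ge3$ and $R\ge1$,
$$e_n^{U}\le e_N^\circ+\Pr(\rho_N>R)+\frac{C}{\log N}\qquad\text{for all }n\ge(N+R)(\log N)^C.$$

Both proofs start from Lemma A.1. It says that, given $Z$, the pseudonyms of a new individual split into nearly independent blocks, and that only $N\,\mathrm{polylog}\,N$ block values matter. For Theorem 4.2, we couple the blocks so that few pseudonym vectors ever occur (Appendix B).

For Theorem 4.1, we study the operator that describes which individuals the observer confuses. Up to a small error, this operator can be written down in about $N^{1+\delta}$ bits. When placement fails, it has only about $rN^\delta$ large eigenvalues outside a small set (Appendix C).

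### 4.2 A Converse at Every Distribution

We first show that side information of small entropy can be replaced by a few more observations.

**Lemma 4.1.** Let $\omega$ be independent of the data. Let $\xi$ be a function of $\omega$ and the first $N$ observations, with $H(\xi\mid\omega)\le b$. If a predictor that sees $(\omega,\xi,\bar D,\pi(X))$ has error $e$, then $e^\circ_{N+k}\le e+\sqrt{b/(2k)}$ for every $k\ge1$.

*Proof.* Let $G_t$ consist of the first $t-1$ observations, pseudonymized, and the pseudonym of $X_t$. Since $G_{t+1}$ determines $(G_t,Y_t)$, the chain rule gives
$$\sum_{t=N+1}^{N+k}I(\xi;Y_t\mid G_t,\omega)\le b.$$
Choose $t$ whose term is at most $b/k$. The minimal expected loss is 1-Lipschitz in the law of $Y_t$ under total variation. By Pinsker's inequality, withholding $(\omega,\xi)$ therefore raises the Bayes error for $Y_t$ by at most $\sqrt{b/(2k)}$. With $(\omega,\xi)$ that error is at most $e$. Without them it equals $e^\circ_{t-1}\ge e^\circ_{N+k}$. ∎

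Now append an answer $Y'\in\{-1,0,1\}$ to each observation, where $0$ means blank. Regard $P$ as the distribution under which $Y'$ is always blank. Consider predicting $\hat y\in\{-1,1\}$ under the loss $(1-\hat yy')/2$.

**Theorem 4.3 (Converse).** For $\eta\in(0,1/2]$ and $\gamma\in(0,1]$ there is $C_0=C_0(d,\eta,\gamma)$ with the following property. Let $P$ be arbitrary, $N\ge C_0$ and $n\ge1$. Suppose that
$$\text{(a) }\ \gamma_N(C_0n)\ge\gamma\qquad\text{or}\qquad\text{(b) }\ \Pr(\rho_N>C_0n)\ge\gamma.$$
Then for every algorithm $a$, even one that knows $P$, there is $P'$ within total variation distance $\eta$ of $P$ such that, for the task of predicting $Y'$ under $P'$,
$$\min_{m\le n}e_m^a\ \ge\ e^\circ_{\lceil(1+3\eta)N\rceil}+\eta\gamma/4.$$
In case (a), the law of $(X,Y)$ under $P'$ is exactly $P$.

*Proof.* Let $M=\lceil\sqrt{C_0}\,n\rceil$ and let $\theta_1,\theta_2,\dots$ be independent uniform signs. We construct a random $P'$ and prove the inequality in expectation.

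In case (a), take groups $A_i$ and a decoder $\hat c$ that succeeds with probability at least $0.8\gamma$. For $X\in A_i$, set $Y'=\theta_i$ with probability $\eta$. Otherwise leave $Y'$ blank. The observer computes $V$ from the first $N$ pairs $(X,Y)$ and predicts $\theta_{\hat c(V)}$.

In case (b), draw a list of $M$ individuals $(x_i,y_i)$ independently from $P$. Under $P'$, an observation comes from $P$ with probability $1-\eta$, and is otherwise a uniformly chosen $(x_i,y_i,\theta_i)$. With probability tending to one, the first $\lceil(1+5\eta/2)N\rceil$ observations include $N$ blank ones. These form a sample from $P$ independent of the list and the signs.

The observer computes $V$ from that sample. It predicts $\theta_i$ for the first $i$ with $\Pr(X=x_i\mid V)>C_0n\,P_X(x_i)$, and predicts $1$ if there is none. If the new individual is on the list, that entry passes the test with probability at least $\gamma$. Every other entry is independent of $V$ and passes with probability at most $1/(C_0n)$. So for large $C_0$, a listed individual is identified with probability at least $0.8\gamma$.

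In both cases a wrong index gives a sign independent of $Y'$. The observer's expected error is thus at most $1/2-0.4\eta\gamma$. Apply Lemma 4.1 with $\omega=\Sigma$, $\xi=\pi|_\Sigma$, $b=2dN/L$ and $k=\lfloor\eta N/2\rfloor$. For large $C_0$,
$$E\,e^\circ_{\lceil(1+3\eta)N\rceil}\le1/2-0.35\eta\gamma.$$

Now consider $a$. For any rule $f$ we have $E_{P'}[f(X)Y']=\eta\sum_i\theta_ic_i(f)$, where $|c_i(f)|\le1/M$ and $\sum_i|c_i(f)|\le1$. Let $f_m$ be the rule fitted on the first $m$ of $n$ observations. Condition on the list, the sample, the indices $i$ behind its nonblank observations, and the algorithm's randomness. At most $n$ signs are then fixed, and the rest remain independent and uniform. The maximal inequality for sub-Gaussian sums gives
$$E\max_{m\le n}E_{P'}[f_m(X)Y']\le\eta\Big(n/M+\sqrt{2\log n/M}\Big)\le0.2\eta\gamma$$
for large $C_0$. Hence $E\min_{m\le n}e_m^a\ge1/2-0.1\eta\gamma$, and some $P'$ has the stated gap. ∎

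**Remark 4.1.** The converse concerns a neighborhood of $P$. No lower bound for all comparators can hold at $P$ alone, since a comparator may be tailored to $P$. Case (a) matches Theorem 4.1, where $P_X$ is fixed, and case (b) matches Theorem 4.2, where it may vary. In case (b) the label-blind algorithm has memorized part of the population, which is a form of data leakage.

### 4.3 Consequences for the ESS

The following is immediate from Theorems 4.1 and 4.2.

**Corollary 4.1.** Suppose some label-blind algorithm trained on $N$ observations beats the LLM by $\varepsilon$.

1. Under the conditions of Theorem 4.1, $N^*_{U_X}\le\lceil(N+r)N^\delta\rceil$.
2. If $\Pr(\rho_N>R)+C/\log N\le\varepsilon$, then $N^\circ\le N_U^*\le\lceil(N+R)(\log N)^C\rceil$.

A large ESS relative to $U$ is therefore a statement about all label-blind algorithms: none beats the LLM by a margin with far fewer observations unless re-identification is possible. In the other direction, an LLM whose error lies strictly inside the gap of Theorem 4.3 has $N^\circ\le\lceil(1+3\eta)N\rceil$ and $N_a^*>n$.

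## 5 Applications

### 5.1 Matched Data

In Example 1, each respondent and each question may appear only a few times. The next result bounds the Bayes factor in such designs. It is proved in Appendix D.

**Proposition 5.1.** Let $J$ be a set of covariates and $\lambda\ge1$. Suppose $Np_j(u)\le\lambda$ for all $j\in J$ and all $u$. Let
$$\Delta=\mathrm{KL}\Big(P\,\Big\|\,P_{X_{J^c},Y}\otimes\bigotimes_{j\in J}p_j\Big).$$
Then, for a constant $C=C(d)$,
$$\Pr(\rho_N>N)\le\frac{H(X_{J^c})}{L}+C\left(\sqrt{\frac{\lambda\Delta}{L}}+\frac{\lambda}{L^2}+\frac{\log(2\lambda)}{L}\right).$$

Suppose that $H(X_{J^c})$ and $\lambda\Delta$ are $o(\log N)$ and that $\lambda=o(\log^2N)$. By Theorem 4.2, $U$ then comes within $o(1)$ of the blind frontier using $N\,\mathrm{polylog}\,N$ observations, although the table may have about $N^d$ cells. No bounded density, low rank or smoothness is needed.

### 5.2 Coarse Covariates and the Worst Case

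Example 2 behaves differently. Suppose every level has probability at least $L^2/N$ and every covariate vector has probability at most $1/r$. All levels are then seeds, and $X$ is recovered whenever its levels occur in the sample. Hence $\gamma_N(r)\ge1-de^{-L^2}$, and Theorem 4.3 applies. When $r$ is much larger than $N$, no one comparator serves for all outcomes.

**Corollary 5.1.** There are constants $C(d,q)$ and $c(d)>0$ such that the following hold for large $N$.

1. For every $P$, $e_n^U\le e_N^\circ+C/\log N$ whenever $n\ge N^d(\log N)^C$.
2. For every algorithm $a$ there is a problem of the form in Section 4.2, with independent uniform covariates, in which $e_m^a\ge e^\circ_{3N}+1/16$ for all $m\le cN^d/(\log N)^{2d}$.

*Proof.* Since $\pi(X)$ takes at most $(N+1)^d$ values, $E\rho_N\le(N+1)^d$. Apply Theorem 4.2 with $R=(N+1)^dL$. For the second part, give each covariate $\lfloor N/L^2\rfloor$ equally likely levels and apply Theorem 4.3(a) with $\eta=\gamma=1/2$. ∎

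## 6 Conclusions

For categorical covariates, the dependence of the ESS on a label-blind comparator is governed by re-identification. Up to an additive margin and the overhead factors in Theorems 4.1 and 4.2, one comparator matches all label-blind algorithms once its sample exceeds both their sample and the resolution at which individuals can be re-identified. That resolution is also necessary on nearby problems. We have not determined how far the overhead factors can be reduced, or what a computationally efficient comparator can achieve.

## Appendix A: Decoupling the Pseudonyms

In Appendices A–C, $C$ denotes constants depending only on $d$ and $q$. We may assume that $N$ is large, since Theorem 4.2 is otherwise trivial.

Call a level *rare* if its probability is below $1/(NL)$, *heavy* if its probability is at least $L^2/N$, and *light* otherwise. Heavy levels are always seeds. Light levels are seeds with probability at least $L^{-3}$. Put
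$$\kappa=2d+8,\qquad\tau_b=N^{-1}L^{-\kappa b^2},\qquad\zeta=L^{-3d-12}.$$

Let $\mathcal F$ be the set of pairs $(B,u)$, with $B$ a nonempty set of covariates, such that $u$ contains no rare level and $P(X_B=u)\ge\tau_{|B|}$. Then $|\mathcal F|\le2^dNL^{\kappa d^2}$. Fix an order on $\mathcal F$ in which $|B|$ is nonincreasing.

Given $x$, scan $\mathcal F$ and accept $(B,u)$ if $x_B=u$ and $B$ is disjoint from all blocks accepted so far. Let $\mathfrak B(x)$ be the set of accepted blocks. It partitions the covariates at which $x$ is not rare, because $\mathcal F$ contains every single level that is not rare. Both $\mathcal F$ and $\mathfrak B$ depend only on $P_X$ and $N$.

Define
$$W_z(s\mid x)=\Pr(\pi(x)=s\mid Z=z),\qquad W_{z,B}(s_B\mid u)=\Pr(\pi_B(u)=s_B\mid Z=z).$$
Let $\widetilde W_z(\cdot\mid x)$ draw $s_B\sim W_{z,B}(\cdot\mid x_B)$ independently for $B\in\mathfrak B(x)$, and set the other coordinates to $0$.

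**Lemma A.1.** For every $P$, $\;E\,\mathrm{TV}\big(W_Z(\cdot\mid X),\widetilde W_Z(\cdot\mid X)\big)\le C/L$.

*Proof.* **Step 1: a block rarely predicts a light level outside it.** Call $x$ *bad* if there are $B\in\mathfrak B(x)$ and $j\notin B$ such that $x_j$ is light and $P(X_j=x_j\mid X_B=x_B)\ge\zeta$. In that case let $B'\in\mathfrak B(x)$ contain $j$.

The pair $(B\cup B',x_{B\cup B'})$ is not in $\mathcal F$. Otherwise it would have been scanned before $B$ and $B'$ and accepted, since every other accepted block is disjoint from both. So this value of $X_{B\cup B'}$ has probability below $\tau_{|B|+|B'|}$.

Fix $(B,B',j)$. There are at most $1/\tau_{|B|}$ choices of $x_B$, then at most $1/\zeta$ choices of $x_j$, and then at most $L^2/(N\tau_{|B'|})$ choices of $x_{B'}$. Their total probability is at most
$$\frac{L^2\,\tau_{|B|+|B'|}}{\zeta N\tau_{|B|}\tau_{|B'|}}\le L^{3d+14-2\kappa}\le\frac1L.$$
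Thus $X$ is bad with probability at most $C/L$.

**Step 2: unpredictable levels say little about a block.** Let $v_B(x)$ be the set of light levels $x_j$, $j\notin B$, with $P(X_j=x_j\mid X_B=x_B)<\zeta$. Fix $B$ and $u$, and let $v,v',v_1,v_2,\dots$ be independent draws of $v_B(X)$ given $X_B=u$. For a set $\Gamma$ of levels put
$$F(\Gamma)=H\big(\pi_B(u)\mid\bar D,\pi|_\Gamma\big),\qquad\Psi(\Gamma)=E_v\big[F(\Gamma)-F(\Gamma\cup v)\big].$$
Both lie in $[0,2dL]$.

For fixed $v$, the law of $\Sigma\cup v$ is the law of $\Sigma$ conditioned on containing $v$. Therefore
$$\chi^2(\Sigma\cup v\,\|\,\Sigma)=E\prod_{l\in v\cap v'}\frac1{\Pr(l\in\Sigma)}-1\le L^{3d}\Pr(v\cap v'\ne\emptyset)\le d\zeta L^{3d}=dL^{-12}.$$
By data processing and the triangle inequality, the law of $\Sigma_i=\Sigma\cup v_1\cup\dots\cup v_i$ is within $i\sqrt d\,L^{-6}$ of the law of $\Sigma$ in total variation. The sum $\sum_{0\le i<m}E\Psi(\Sigma_i)$ telescopes and is at most $2dL$. With $m=\lceil L^3\rceil$ we obtain
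$$E_v\,I\big(\pi_B(u);\pi|_v\mid Z\big)=E\Psi(\Sigma)\le2dL\Big(\frac1m+m\sqrt d\,L^{-6}\Big)\le\frac C{L^2}.\tag{A.1}$$

**Step 3: conclusion.** Suppose $x$ is not bad and $B\in\mathfrak B(x)$. Each level of $x$ in another block either lies in $v_B(x)$ or is heavy, in which case $Z$ determines its pseudonym. Consider the law of $(\pi_B(x_B))_{B\in\mathfrak B(x)}$ given $Z$. By the chain rule, its expected divergence from the product of its marginals is at most
$$\sum_BI\big(\pi_B(x_B);\pi|_{v_B(x)}\mid Z\big).$$
Extend the sum to all sets $B$, average over $x$, and apply (A.1) and Pinsker's inequality. This contributes $C/L$. Finally, a rare level has a nonzero pseudonym with probability at most $1/L$. ∎

## Appendix B: Proof of Theorem 4.2

We construct a random recoding rule with small expected error and small expected length. Draw $Z$ from an imaginary sample, independent of the data given to $U$. Put $Q(s)=\sum_xP_X(x)W_Z(s\mid x)$. Since $X$ is independent of $Z$, we have $\rho_N=W_Z(s\mid X)/Q(s)$ at $s=\pi(X)$.

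**The recoding.** Draw independent standard exponential variables $E_{B,s}$ for all nonempty $B$ and all $s\in\{0,\dots,N\}^B$. For $(B,u)\in\mathcal F$ let
$$\varphi_B(u)=\arg\min_s\frac{E_{B,s}}{W_{Z,B}(s\mid u)}.$$
The minimizer has law $W_{Z,B}(\cdot\mid u)$, and the minimum is standard exponential. Recode $x$ by the substitutions $(B,u)\mapsto\varphi_B(u)$, in the order of $\mathcal F$, and call the result $\varphi(x)$. Distinct blocks use independent variables, so $\varphi(x)\sim\widetilde W_Z(\cdot\mid x)$.

**The table.** Put $t_s=2L^dR\,\big(Q(s)+(N+1)^{-d}\big)$. Let $\mathcal T$ be the set of $s\in\{0,\dots,N\}^d$ such that $\prod_BE_{B,s_B}\le t_s$ for some collection of disjoint blocks, possibly empty. The table assigns to each $s\in\mathcal T$ the Bayes prediction $h(\bar D,s)$. Call the resulting rule $f$.

**Error.** Write $W=W_Z(s\mid X)$ and $\widetilde W=\widetilde W_Z(s\mid X)$. Under $\widetilde W$, the event $\{\widetilde W>2W\}$ has probability at most twice the distance in Lemma A.1. The event $\{W>RQ(s)\}$ has probability at most $\Pr(\rho_N>R)$ plus that distance. Each of the at most $d$ minima defining $\varphi(X)$ exceeds $L$ with probability $1/N$.

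Outside these events, $s=\varphi(X)$ satisfies $\prod_{B\in\mathfrak B(X)}E_{B,s_B}\le L^d\,\widetilde W\le t_s$, so it lies in $\mathcal T$. Using Lemma A.1 once more,
$$E\,e(f)\le e_N^\circ+\Pr(\rho_N>R)+C/L.$$

**Length.** A standard exponential variable has moment $\Gamma(1/L)\le L$ of order $-(1-1/L)$. For any collection of disjoint blocks, Markov's inequality therefore gives
$$\Pr\Big(\prod_BE_{B,s_B}\le t_s\ \Big|\ Z\Big)\le L^d\,t_s^{1-1/L}\le CL^dt_s,$$
where we used $t_s\ge(N+1)^{-d}$. Summing over $s$ and over collections gives $E|\mathcal T|\le CL^{2d}R$.

With probability at least $1-|\mathcal F|e^{-L^2}$, every member of $\mathcal F$ occurs among the first $\lceil L^2/\tau_d\rceil$ observations given to $U$. These lie in the first half of its sample if the constant in the theorem is large enough. On that event, $f$ is a recoding rule of length at most $CL(|\mathcal F|+|\mathcal T|+1)$. Now average (3.1) over the random rule $f$ and apply Jensen's inequality. ∎

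## Appendix C: Proof of Theorem 4.1

We may take $r$, $1/\varepsilon$ and $1/\delta$ to be integers. We prove the bound with margin $13q\varepsilon$ for $n\ge(N+r)N^{3\delta}$, which suffices after renaming the parameters. Throughout, $N$ is large in terms of $(d,q,\varepsilon,\delta)$.

We use two standard facts.

- The average of $m$ independent copies of a positive semidefinite $k\times k$ matrix of norm at most $b$ differs from its mean by more than $t$ in norm with probability at most $2ke^{-mt^2/(8b^2)}$ (Tropp, 2012, Theorem 1.3).
- Positive semidefinite matrices satisfy $\|K^{1/2}-K'^{1/2}\|\le\|K-K'\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1).

**Step 1: the confusion operator.** Merge the rare levels of each covariate into one symbol, and let $\Omega$ be the resulting support of $X$. Then $|\Omega|\le(NL+1)^d\le N^{2d}$, and $\widetilde W_z(\cdot\mid x)$ depends only on the image of $x$ in $\Omega$.

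Round each $W_{z,B}(s\mid u)$ down to a multiple $w_{z,B}(s\mid u)$ of $N^{-d-1}$. This removes mass at most $C/N$. The *scale* of a positive weight $w$ is the integer $k\in[0,(d+1)/\delta]$ with $N^{-\delta(k+1)}<w\le N^{-\delta k}$.

Define a subprobability kernel $J_z$ on $\Omega$ as follows. From $x$, draw $s_B$ with weights $w_{z,B}(\cdot\mid x_B)$, independently for $B\in\mathfrak B(x)$. Output
$$o=\big(\mathfrak B(x),(s_B,k_B)_B\big),$$
where $k_B$ is the scale of the weight used. Let $Q_z(o)=\sum_xP_X(x)J_z(o\mid x)$ and $Q(z,o)=\Pr(Z=z)Q_z(o)$. Define $T:L^2(P_X)\to L^2(Q)$ by
$$Tg(z,o)=\frac{\sum_xP_X(x)J_z(o\mid x)g(x)}{Q_z(o)},\qquad K=T^*T.$$
The operators $T$ and $T^*$ preserve nonnegativity and are contractions in $L^1$, $L^2$ and $L^\infty$.

Let $\mathcal E(K)$ be the image of the unit ball under $K^{1/2}$. It is also the image of the unit ball of $L^2(Q)$ under $T^*$. Let $g^\circ_{\hat y}(x)$ be the probability that the label-blind Bayes rule predicts $\hat y$ at $x$. Applying $T^*$ to the indicator of $\{h=\hat y\}$ and using Lemma A.1, we find that
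$$g^\circ_{\hat y}\text{ is within }\varepsilon\text{ of }\mathcal E(K)\text{ in }L^1(P_X).\tag{C.1}$$

**Step 2: there are few confusion operators.** Draw $z$ from the law of $Z$. Retain each triple $(B,s,k)$ independently with probability $N^{-\delta k}$, and retain an output $o$ if all of its triples are retained. Define
$$K'g=\sum_{o\text{ retained}}\Big(\prod_BN^{\delta k_B}\Big)\frac{\langle J_z(o\mid\cdot),g\rangle}{Q_z(o)}\,J_z(o\mid\cdot).$$
This operator is positive semidefinite and has mean $K$.

For $(B,u)\in\mathcal F$, let $\sigma_{B,u}$ be the sum of $N^{\delta k}w_{z,B}(s\mid u)$ over those $s$ whose triple $(B,s,k)$ is retained, with $k$ the scale of $w_{z,B}(s\mid u)$. The terms are independent, the nonzero ones lie in $(N^{-\delta},1]$, and the sum has mean at most $1$. Hence $\Pr(\sigma_{B,u}>L^2)\le e^{2-L^2}$.

The kernel of $K'$ is symmetric and nonnegative, so its norm is at most its largest row sum:
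$$\|K'\|\le\max_x\prod_{B\in\mathfrak B(x)}\sigma_{B,x_B}\le(N+1)^d.$$
Replace $K'$ by $0$ if some $\sigma_{B,u}$ exceeds $L^2$. This changes its mean by $o(1)$ and ensures $\|K'\|\le L^{2d}$.

After this truncation at most $|\mathcal F|N^\delta L^2$ weights are retained, and each is described by $O(L)$ bits. Together with $P_X$ they determine $K'$, because they give $J_z(o\mid x)$ for every retained $o$ and every $x$. By the first standard fact, some average $\widehat K$ of $\lceil L^{4d+2}\rceil$ such operators satisfies $\|\widehat K-K\|\le\varepsilon^2$.

Let $\mathcal K$ be the set of all such averages, over all $P$ with covariate distribution $P_X$. It depends only on $(P_X,N,\delta)$, and
$$\log|\mathcal K|\le N^{1+2\delta}.\tag{C.2}$$
By the second standard fact, $\mathcal E(K)$ and $\mathcal E(\widehat K)$ are within Hausdorff distance $\varepsilon$.

**Step 3: small sets are hard to recognize.** Choose $\beta>0$ so small that $\alpha=\sqrt{72}\,\beta^{1/6}$ satisfies $\alpha\le1/2$ and $8d\log(1/\varepsilon)\le\delta\log(1/\alpha)$. Take a maximal family of disjoint sets $A_i\subset\Omega$ with
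$$P_X(A_i)\le1/r,\qquad\|T1_{A_i}\|^2>\beta P_X(A_i).$$
Let $\Omega_0$ be the complement of their union.

Consider the following decoder. Given $V$, it guesses the partition and the scales uniformly among their $C_1=C_1(d,\delta)$ possibilities and forms $o$. It then reports $i$ with probability $T1_{A_i}(Z,o)$, taken to be zero if $Q_Z(o)=0$. By Lemma A.1, it succeeds with probability at least $C_1^{-1}\sum_i\|T1_{A_i}\|^2-C/L$. This is at most $\gamma_N(r)$. Setting $\gamma=\beta\varepsilon^2/(2C_1)$, we conclude that $P_X(\Omega\setminus\Omega_0)\le\varepsilon^2$.

By maximality, $\|T1_A\|^2\le\beta P_X(A)$ for every $A\subset\Omega_0$ with $P_X(A)\le1/r$. Let $g\ge0$ be supported on such a set. For $t,b>0$,
$$g\le t/2+(t/b)\,1\{g>t/2\}+g\,1\{g>t/b\}.$$
The inequalities of Chebyshev and Markov give
$$Q(Tg>t)\le\frac{16\beta}{b^2}P_X(g>t/2)+\frac4t\,E\big[g\,1\{g>t/b\}\big].$$
Integrate against $2t\,dt$ and take $b=\beta^{1/3}$:
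$$\|Tg\|^2\le(64\beta/b^2+8b)\|g\|^2=\alpha^2\|g\|^2.\tag{C.3}$$

**Step 4: there are few large eigenvalues.** Let $K_0=1_{\Omega_0}K1_{\Omega_0}$. Suppose $g\ge0$ and $\|g\|_1\le1$. The part of $g$ where $g\le r$ has norm at most $\sqrt r$, and the rest is supported on a set of probability at most $1/r$. By (C.3),
$$\|K_0g\|\le\sqrt r+\alpha\|g\|.$$
The function $K_0g$ is again nonnegative with $L^1$ norm at most $1$. Iterating from $g_x=1_{\{x\}}/P_X(x)$ gives $\|K_0^tg_x\|\le2\sqrt r+\alpha^tP_X(x)^{-1/2}$. Hence
$$\operatorname{tr}K_0^{2t}=\sum_xP_X(x)\|K_0^tg_x\|^2\le8r+2\alpha^{2t}|\Omega|.$$

Take $t=1+\lfloor\log|\Omega|/(2\log(1/\alpha))\rfloor$, so that the trace is at most $10r$. The number of eigenvalues of $K_0$ that are at least $\varepsilon^2$ is then at most
$$10r\,\varepsilon^{-4t}\le10r\,\varepsilon^{-4}N^{\delta/2}\le rN^\delta.$$

The restriction of $\mathcal E(K)$ to $\Omega_0$ is $\mathcal E(K_0)$. By the volume bound for nets, it has a $2\varepsilon$-net in $L^2$ of log-cardinality at most $\nu=rN^\delta\log(3/\varepsilon)$. Off $\Omega_0$, every member of $\mathcal E(K)$ has $L^1$ norm at most $\varepsilon$. Therefore $\mathcal E(\widehat K)$ has a $4\varepsilon$-net in $L^1$ of log-cardinality at most $\nu$.

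**Step 5: the class of rules.** For each operator in $\mathcal K$ whose ellipsoid has such a net, fix one, and let $\mathcal G$ be their union. For each $q$-tuple from $\mathcal G$, check whether some randomized rule has prediction probabilities within $6\varepsilon$ of it in $L^1$, coordinate by coordinate. If so, select one such rule. The selected rules form the class used by $U_X$.

This class depends only on $P_X$ and $(N,r,1/\varepsilon,1/\delta)$. By (C.2), its log-cardinality is at most $q(N^{1+2\delta}+\nu)$. By (C.1) and Steps 2 and 4, each $g^\circ_{\hat y}$ is within $6\varepsilon$ of $\mathcal G$. So the class contains a rule with error at most $e_N^\circ+12q\varepsilon$. For $n\ge(N+r)N^{3\delta}$, the remaining terms in (3.1) total at most $\varepsilon$. ∎

## Appendix D: Proof of Proposition 5.1

We have $E\log\rho_N=I(X;V)$ and $E[1/\rho_N]\le1$. Markov's inequality gives $\Pr(\rho_N>N)\le(I(X;V)+1)/L$. We may assume $\lambda\Delta\le L$.

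Take $m\le N$ independent new individuals $X^{1:m}$. For $j\in J$, let $V_j$ consist of column $j$ of $\bar D$, the seeds of covariate $j$ with their pseudonyms, and the $m$ pseudonyms $\pi_j(X_j^i)$. Let $V_0$ consist of the training values of $(X_{J^c},Y)$, with names, and the seeds of the covariates outside $J$. Write $V'=(V_0,(V_j)_{j\in J})$.

The view of individual $i$ is determined by $V'$ and $X^i_{J^c}$. Since the individuals are independent,
$$m\big(I(X;V)-H(X_{J^c})\big)\le I(X^{1:m};V').$$

Bound the right side by the expected divergence of the conditional law of $V'$ given $X^{1:m}$ from the product of the marginal laws of $V_0$ and the $V_j$. In the likelihood ratio, insert the conditional law that $V'$ would have if the training sample came from the product distribution defining $\Delta$. That law factorizes over $V_0$ and the $V_j$ and has the same marginals. Data processing then yields
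$$I(X^{1:m};V')\le N\Delta+\sum_{j\in J}I(X_j^{1:m};V_j).$$

Fix $j\in J$ and give each new individual a tag of one of three kinds:

- if $X_j^i$ is a seed, its pseudonym;
- otherwise, if it equals an earlier $X_j^{i'}$, the first such index $i'$;
- otherwise, its number of occurrences in the training sample.

Given the pseudonymized column and the counts of all levels, the matching of names to pseudonyms is uniform among count-preserving matchings. Hence, given the tags, the column and the seed information, the $m$ pseudonyms are independent of $X_j^{1:m}$. So $I(X_j^{1:m};V_j)$ is at most the entropy of the tags.

The first two kinds of tag have probabilities at most $\lambda/L^2$ and $(m-1)\lambda/N$, and the count has mean at most $\lambda$. Therefore
$$I(X;V)\le H(X_{J^c})+\frac{N\Delta}m+C\Big(\log(2\lambda)+\frac\lambda L+\frac{(m-1)\lambda L}N\Big).$$
Take $m=\max\{1,\lceil N\sqrt{\Delta/(\lambda L)}\rceil\}$. ∎

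## References

Arora, S., B. Barak and D. Steurer (2015). Subexponential algorithms for unique games and related problems. *Journal of the ACM* 62.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics* 43.

Erev, I., A. Roth, R. Slonim and G. Barron (2007). Learning and equilibrium as useful approximations. *Economic Theory* 33.

Gao, C., Y. Lu and H. Zhou (2015). Rate-optimal graphon estimation. *Annals of Statistics* 43.

Gao, W., S. Han and A. Liang (2026). How well do LLMs predict human behavior? A measure of their pretrained knowledge. arXiv:2601.12343.

Glasserman, P. and C. Lin (2023). Assessing look-ahead bias in stock return predictions generated by GPT sentiment analysis. Preprint.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

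Hannan, J. and H. Robbins (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Annals of Mathematical Statistics* 26.

Klopp, O., A. Tsybakov and N. Verzelen (2017). Oracle inequalities for network models and sparse graphon estimation. *Annals of Statistics* 45.

Li, C. T. and A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory* 64.

Ludwig, J., S. Mullainathan and A. Rambachan (2025). Large language models: An applied econometric framework. NBER working paper.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Mossel, E., J. Niles-Weed, N. Sun and I. Zadik (2022). A second moment proof of the spread lemma. Preprint.

Narayanan, A. and V. Shmatikov (2009). De-anonymizing social networks. *IEEE Symposium on Security and Privacy*.

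Orlitsky, A. and A. T. Suresh (2015). Competitive distribution estimation: Why is Good–Turing good. *NeurIPS*.

Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*.

Shannon, C. (1957). Certain results in coding theory for noisy channels. *Information and Control* 1.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Valiant, G. and P. Valiant (2016). Instance optimal learning of discrete distributions. *STOC*.

Wu, B., E. Weinstein and D. Blei (2025). Bayesian empirical Bayes: Simultaneous inference from probabilistic symmetries. arXiv:2512.16239.
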